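# Verifying Polynomial Programs from Templates with a Margin: Subexponential Bounds in the Number of Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Template-based verification looks for parameters that turn a polynomial inequality into an inductive invariant. The constraints on the parameters are non-convex, and the bounds known for complete methods are at least exponential in their number $m$. We study normalized templates that consist of one inequality, are linear in the parameters, and admit parameters satisfying the invariant conditions with a margin $\gamma$. We show that finding valid parameters takes $2^{\Theta(\gamma^{-2})}$ calls to a verifier. Under the Exponential Time Hypothesis, it cannot be done in time $2^{o(\gamma^{-2})}$ times a polynomial.

Our main result is that proving the program correct costs less.

1. The Moment algorithm uses one semidefinite program (SDP), a relaxation of order $\tilde O(\gamma^{-3/2})$. Its feasibility implies correctness, even when no valid parameters exist. It is feasible whenever the margin has a sum-of-squares certificate of given degree with bounded multipliers.
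2. The Committee algorithm finds a semialgebraic invariant, possibly outside the template, with $2^{\tilde O(1/\gamma)}$ verifier calls. The exponent is optimal up to a logarithmic factor.

For parameters in $[-1,1]^m$ and a constant margin, finding parameters takes $2^{\Theta(m)}$ calls, while finding an invariant takes $2^{\tilde O(\sqrt m)}$. With fixed certificate bounds and programs of size polynomial in $m$, the SDP has size $2^{\tilde O(m^{3/4})}$.

**Keywords:** program verification, invariant synthesis, sum-of-squares relaxations, semidefinite programming

## 1 Introduction

A proof of partial correctness for a loop rests on an inductive invariant. This is a set that contains the initial states, is preserved by the loop body, and excludes the erroneous states. Constraint-solving methods fix a template $I(a,x)\le 0$ and search for parameters $a\in\mathbb R^m$ that make it such a set.

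The parameters appear on both sides of the inductive implication, so the search is non-convex. Complete methods use quantifier elimination [2] or non-convex quadratic programming [3]. Convex strengthenings are efficient but incomplete [4]. The Cluster algorithm of Wu et al. [1] approximates the valid parameters by SDPs, assuming that they form a set with non-empty interior. No bound on the necessary relaxation order is given there, and its authors identify the number of parameters as its main limitation.

We ask how far a quantitative robustness assumption reduces this cost. The answer depends on whether one wants parameters, an invariant, or only a proof of correctness.

**Contributions.** We consider one-inequality templates that are linear in $a$ and have a margin $\gamma$ (Def. 1). Having a margin is stronger than being robust in the sense of [1].

The *Moment algorithm* (Sect. 3) replaces $a$ by a pseudo-expectation. This enlarges the feasible set, so feasibility would ordinarily prove nothing. We show that at order $\tilde O(\gamma^{-3/2})$ it excludes erroneous executions of every length (Thm. 1). The algorithm is complete for margins with sum-of-squares (SOS) certificates of given degree and bounded multipliers (Thm. 2). For fixed margin and certificate bounds, the SDP has size polynomial in the numbers of variables, parameters and branches.

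The *Committee algorithm* (Sect. 4) constructs an explicit invariant with $2^{O(\gamma^{-1}\log(1/\gamma))}$ verifier calls (Thm. 4). The number of calls does not depend on the size of the program or the template. We do not claim this bound for the computation between calls.

Both results rest on a geometric statement about paths in the unit ball, the *Crossing Lemma*. We also prove that finding parameters takes $2^{\Theta(\gamma^{-2})}$ calls and that finding any invariant takes $2^{\Omega(1/\gamma)}$ calls (Thms. 3, 5 and 6). To our knowledge, Cor. 1 gives the first completeness guarantees under a margin assumption that are subexponential in $m$ when the number of variables also grows.

**Structure.** Sect. 2 fixes the tools and the problem. Sects. 3 and 4 present the algorithms, and Sect. 5 proves the lower bounds. Sect. 6 discusses related work, and Sect. 7 concludes.

## 2 Preliminaries

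**Basic Notations.** Norms are Euclidean, and $\mathbb B$ is the closed unit ball of $\mathbb R^m$. The notation $\tilde O$ hides logarithmic factors. Coefficients are real algebraic numbers. The size of an SDP is its number of scalar variables and constraints.

### 2.1 SOS Relaxations

A *cell* is a set $K=\{x\mid p_1(x)\ge0,\dots,p_l(x)\ge 0\}$ together with its description. Let $Q_r(K)$ consist of the sums $\sigma_0+\sum_j\sigma_jp_j$ in which each $\sigma_j$ is SOS and each term has degree at most $r$. We use the same notation for matrix polynomials, where $\sigma_j$ has the form $N(x)^\top N(x)$ [6]. Members of $Q_r(K)$ are positive semidefinite on $K$, and membership is an SDP constraint.

Describe $\mathbb B$ by $1-\|a\|^2\ge0$. A *pseudo-expectation of degree $d$* is a linear functional $E$ on polynomials in $a$ of degree at most $d$ such that $E[1]=1$ and $E\ge0$ on $Q_d(\mathbb B)$. These are SDP constraints on the values of $E$ at monomials [5]. A probability measure on $\mathbb B$ gives a pseudo-expectation of every degree.

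Write $p\succeq q$ if $p-q\in Q_d(\mathbb B)$ for some $d$. We use four standard facts.

- **(F1)** If $p,q\succeq0$, then $pq\succeq0$, and the certificate degrees add. This holds because $\mathbb B$ has one defining inequality.
- **(F2)** A polynomial $p$ that is non-negative on $[-1,1]$ equals $\sigma_0(t)+(1-t^2)\sigma_1(t)$, with SOS $\sigma_0,\sigma_1$ and terms of degree at most $\deg p+1$ [7]. Hence $p(\langle a,z\rangle)\succeq0$ for $z\in\mathbb B$.
- **(F3)** A non-negative homogeneous polynomial in two variables is SOS.
- **(F4)** For $\theta,\varepsilon\in(0,\frac12]$ there is a polynomial $P_{\theta,\varepsilon}$ of degree $O(\theta^{-1}\log(1/\varepsilon))$ that is a square and satisfies
$$0\le P_{\theta,\varepsilon}\le1\text{ on }[-2,2],\qquad P_{\theta,\varepsilon}\ge\tfrac12\text{ on }[-2,\theta],\qquad P_{\theta,\varepsilon}\le\varepsilon\text{ on }[2\theta,2].$$

For (F4), take a polynomial $S$ of this degree with $|S|\le1$ on $[-1,1]$ and $|S(t)-\operatorname{sign}t|\le\varepsilon$ for $\theta/6\le|t|\le1$ [8]. Then put $P_{\theta,\varepsilon}(t)=\frac14\big(1-S((2t-3\theta)/6)\big)^2$.

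### 2.2 Problem Formulation

**Program Model.** A program over $x\in\mathbb R^n$ has sets $\mathit{Pre}$ and $\mathit{Bad}$, both finite unions of cells, and finitely many branches $(G_i,f_i)$. Here $G_i$ is a cell and $f_i$ is a polynomial map. A *transition* is a pair $(x,f_i(x))$ with $x\in G_i$. The program is *correct* if no finite sequence of transitions, possibly empty, leads from $\mathit{Pre}$ to $\mathit{Bad}$.

For the loops of [1], $G_i$ combines the loop guard with a branch condition. The set $\mathit{Bad}$ describes the exit states that violate the postcondition, with strict inequalities relaxed.

Let $k$ be the total number of cells and defining inequalities. All of $\mathit{Pre}$, $\mathit{Bad}$, $G_i$ and $f_i(G_i)$ lie in a known semialgebraic domain $X$.

**Invariant Synthesis Problem.** An *invariant* is a set $S\subseteq X$ that contains $\mathit{Pre}$, avoids $\mathit{Bad}$, and is closed under transitions. A *template* is a polynomial
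$$I(a,x)=\langle a,\varphi(x)\rangle,$$
where $\varphi$ is a vector of $m$ polynomials, scaled so that $\|\varphi\|\le1$ on $X$. A parameter $a$ is *valid* if $\{x\in X\mid I(a,x)\le0\}$ is an invariant.

**Definition 1 (Margin).** The template has *margin* $\gamma\in(0,\frac12]$ if some $a^*\in\mathbb B$ satisfies:

1. $I(a^*,x)\le-\gamma$ on $\mathit{Pre}$;
2. $I(a^*,x)\ge\gamma$ or $I(a^*,x')\le-\gamma$, for every transition $(x,x')$;
3. $I(a^*,x)\ge\gamma$ on $\mathit{Bad}$.

Every $a$ with $\|a-a^*\|<\gamma$ is then valid, so the template is robust in the sense of [1].

**Definition 2 (Certified Margin).** Let $\Lambda\ge2$, and let $r$ be at least twice the degrees of $\varphi$ and all $\varphi\circ f_i$. Write $u=I(a^*,x)$ and $v_i=I(a^*,f_i(x))$. The margin is *$(r,\Lambda)$-certified* if:

1. $-u-\gamma\in Q_r(K)$ for each cell $K$ of $\mathit{Pre}$;
2. for each branch there is an SOS polynomial $\sigma_i$ of degree at most $r$ with
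$$\sigma_i\cdot(u-\gamma)-(v_i+\gamma),\quad \Lambda-\sigma_i,\quad 1-\|\varphi\|^2,\quad 1-\|\varphi\circ f_i\|^2\ \in Q_r(G_i);$$
3. $u-\gamma\in Q_r(K)$ for each cell $K$ of $\mathit{Bad}$.

These are the usual bilinear SOS constraints of [1, 3], with a margin and bounds added.

## 3 Verifying Programs by a Single SDP

### 3.1 The Crossing Lemma

Fix a pseudo-expectation $E$ of sufficiently large degree and an integer $s\ge1$. For $\omega\succeq0$ and $y\in\mathbb B$, put
$$\Psi(\omega,y)=\frac{E\big[\omega\cdot(2+\langle y,a\rangle)^{2s}\big]}{(2+\|y\|^2)^s}.$$
The first lemma says that moving $y$ to the weighted mean of $a$ increases $\Psi$.

**Lemma 1.** *Suppose $\Psi(\omega,y)>0$. Put $\alpha=2+\langle y,a\rangle$ and $\bar a=E[\omega\alpha^{2s-1}a]/E[\omega\alpha^{2s-1}]$. Then $\bar a\in\mathbb B$ and*
$$\Psi(\omega,\bar a)\ge\Psi(\omega,y)\exp\big(2s\|\bar a-y\|^2/9\big).$$

*Proof.* Since $3\succeq\alpha\succeq1$, the denominator is positive. Since $1-\langle a,z\rangle\succeq0$ for unit vectors $z$, we have $\bar a\in\mathbb B$.

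Put $\beta=2+\langle\bar a,a\rangle$ and $\lambda=(2+\|\bar a\|^2)/(2+\langle y,\bar a\rangle)$. Convexity of $t^{2s}$ and (F3) give
$$\beta^{2s}\succeq(\lambda\alpha)^{2s}+2s(\lambda\alpha)^{2s-1}(\beta-\lambda\alpha).$$
Multiply by $\omega$ and apply $E$. The last term vanishes by the choice of $\lambda$. Hence
$$\frac{\Psi(\omega,y)}{\Psi(\omega,\bar a)}\le\left(\frac{(2+\langle y,\bar a\rangle)^2}{(2+\|y\|^2)(2+\|\bar a\|^2)}\right)^s.$$
Inside the parentheses, the denominator is at most $9$ and exceeds the numerator by at least $2\|\bar a-y\|^2$. The claim follows. ∎

Now let $0<\eta\le\frac18$ and $\kappa=(\eta/110)^3$. Let $P$ be any polynomial with $0\le P\le1$ on $[-1,1]$ and $P\ge\frac12$ on $[-1,\eta]$. For $z,z'\in\mathbb B$, define
$$\chi(z,z')=P(\langle a,z\rangle)\,P(-\langle a,z'\rangle).$$
This polynomial in $a$ is at least $\frac14$ when the step from $z$ to $z'$ leaves the half-space $\langle a,\cdot\rangle\le0$. We have
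$$P(t)\ge(\eta-t)/4\quad\text{on }[-1,1],\tag{1}$$
$$2\chi(z,z')+2\chi(z',z'')\succeq\chi(z,z'').\tag{2}$$
To get (2), multiply $2P(\langle a,z'\rangle)+2P(-\langle a,z'\rangle)\succeq1$ by $\chi(z,z'')$ and use $P\le1$.

Applying (2) along a path of length $T$ loses a factor that grows with $T$. The next lemma removes this dependence.

**Lemma 2 (Crossing Lemma).** *There is an absolute constant $C_0$ with the following property. Let $L\ge1$ be an integer and*
$$s=\left\lceil\frac{72\ln(1/\kappa)}{L\eta^2}\right\rceil.$$
*Let $E$ have degree at least $C_0(s+\deg P+\eta^{-1}\ln(1/\eta))$. Then for all $T\ge1$ and $z_0,\dots,z_T\in\mathbb B$, there is $t<T$ with*
$$\max_{y\in\mathbb B}\Psi(\chi(z_t,z_{t+1}),y)\ \ge\ \kappa^{L+1}\max_{y\in\mathbb B}\Psi(\chi(z_0,z_T),y).$$

*Proof.* For an interval of indices $J=[p,q]$ with $p<q$, write $\chi_J=\chi(z_p,z_q)$ and $M(J)=\max_y\Psi(\chi_J,y)$. Let $R(J)$ be the squared radius of the smallest ball containing $\{z_t\mid t\in J\}$. We prove the following.

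> **Claim.** Every $J$ has a subinterval $J'$ with $M(J')\ge\kappa M(J)$ such that $J'$ is a single step or $R(J')<R(J)-1/L$.

Since $0\le R\le1$, at most $L+1$ applications of the claim prove the lemma.

We may assume $M(J)>0$. Let $y$ attain $M(J)$, and let $c\in\mathbb B$ be the center of the smallest ball for $J$. With $\alpha=2+\langle y,a\rangle$, define
$$E_0[g]=\frac{E[g\,\chi_J\,\alpha^{2s-1}]}{E[\chi_J\,\alpha^{2s-1}]},\qquad \bar a_g=\frac{E_0[g\,a]}{E_0[g]},\qquad\rho=\frac{\eta^3}{5000}.$$

**Step 1: reweighting barely moves the mean.** Suppose $1\succeq g\succeq0$ and $E_0[g]\ge\rho$. Since $3\succeq\alpha\succeq1$,
$$\Psi(g\chi_J,y)\ge\tfrac\rho3M(J).\tag{3}$$
On the other hand, $\Psi(g\chi_J,\bar a_g)\le\Psi(\chi_J,\bar a_g)\le M(J)$. Lemma 1 therefore gives
$$\|\bar a_g-y\|^2\le\frac{9\ln(3/\rho)}{2s}\le\frac{L\eta^2}{16}.\tag{4}$$

**Step 2: fix the value at the center.** Let $\theta=\eta/16$ and $\varepsilon_0=\eta\rho/16$. For $h\in[-1,1]$, put
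$$H_h(\xi)=P_{\theta,\varepsilon_0}(\xi-h)\,P_{\theta,\varepsilon_0}(h-\xi).$$
Choose at most $17/\eta$ values of $h$ so that every $\xi\in[-1,1]$ is within $\theta$ of one of them. Then $\sum_hH_h\ge\frac14$ on $[-1,1]$. So for some $h$, the polynomial $H=H_h(\langle a,c\rangle)$ satisfies $E_0[H]\ge\eta/68$.

Call $g$ *admissible* if $E_0[g]\ge\rho$ and $g=Hg'$ with $1\succeq g'\succeq0$. On $[-1,1]$ we have
$$\pm(\xi-h)H_h(\xi)\le2\theta H_h(\xi)+2\varepsilon_0.$$
Substituting $\xi=\langle a,c\rangle$, multiplying by $g'$ and applying $E_0$ yields
$$|\langle\bar a_g,c\rangle-h|\le2\theta+2\varepsilon_0/\rho=\eta/4.$$
Define the prediction $\pi(b)=h+\langle y,b-c\rangle$. Together with (4), we obtain
$$|\langle\bar a_g,b\rangle-\pi(b)|\le\eta/2\quad\text{if $g$ is admissible and }\|b-c\|\le L^{-1/2}.\tag{5}$$

**Step 3: cut the path into blocks.** Call a set of indices *narrow* if the convex hull of its points misses the closed ball of radius $L^{-1/2}$ around $c$.

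Let $J'\subseteq J$ be a narrow interval, and let $b$ be the point of its hull nearest to $c$. For $t\in J'$ we have $\langle z_t-b,b-c\rangle\ge0$, and so
$$\|z_t-b\|^2\le\|z_t-c\|^2-\|b-c\|^2<R(J)-1/L.$$
Thus $R(J')<R(J)-1/L$.

Scan the indices $p+1,\dots,q-1$, closing a block as soon as it stops being narrow. This gives blocks $B_1,\dots,B_l$ and a narrow remainder, which may be empty. Each block is narrow without its last index.

Choose $b_j$ in the hull of $B_j$ with $\|b_j-c\|\le L^{-1/2}$. Call $B_j$ *negative* if $\pi(b_j)\le0$, and *positive* otherwise. Declare $B_0=\{p\}$ negative and $B_{l+1}=\{q\}$ positive. For some $j$, the block $B_j$ is negative and $B_{j+1}$ is positive.

**Step 4: move the endpoints into these two blocks.** Start with the admissible polynomial $g=H$.

If $j=0$, put $t=p$. Otherwise (5) gives $\langle\bar a_g,b_j\rangle\le\eta/2$, so some $t\in B_j$ has $\langle\bar a_g,z_t\rangle\le\eta/2$. By (1),
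$$E_0[g\,P(\langle a,z_t\rangle)]\ge\tfrac\eta8E_0[g].$$
In this case replace $g$ by $gP(\langle a,z_t\rangle)$.

If $j=l$, put $t'=q$. Otherwise apply the symmetric argument to the current $g$. It gives $t'\in B_{j+1}$ such that replacing $g$ by $gP(-\langle a,z_{t'}\rangle)$ keeps a fraction $\eta/8$ of $E_0[g]$. Make this replacement.

The polynomial $g$ stays admissible throughout, since $(\eta/68)(\eta/8)^2\ge\rho$. The product $g\chi_J$ now contains both factors of $\chi(z_t,z_{t'})$, and its other factors lie between $0$ and $1$ in the order $\succeq$. By (3),
$$\Psi(\chi(z_t,z_{t'}),y)\ge\tfrac\rho3M(J).$$

The interval $[t,t']$ is a concatenation of at most five pieces. In order, they are a narrow interval in $B_j$, two single steps, a narrow interval in $B_{j+1}$ or in the remainder, and a single step. Some may be absent. By (2), $\chi(z_t,z_{t'})\preceq16\sum_{J'}\chi_{J'}$, where $J'$ ranges over the pieces. Hence some piece has
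$$M(J')\ge\frac{\rho}{240}M(J)\ge\kappa M(J).$$
This proves the claim.

Every certificate used above is a sum of products of boundedly many certificates from (F2) and (F3). Each of these has degree $O(s+\deg P+\eta^{-1}\ln(1/\eta))$. By (F1), a suitable $C_0$ exists. ∎

### 3.2 Moment Algorithm

Given $\gamma$, $r$ and $\Lambda$, put $\eta=\gamma/4$ and $L=\lceil\gamma^{-1/2}\rceil$, and take $\kappa$ and $s$ from Lemma 2. Set
$$\tau=\frac{\kappa^{L+1}\eta^2}{32},\qquad\varepsilon=\frac{\gamma\tau}{2(\Lambda+1)},\qquad P=P_{\eta,\varepsilon}.$$
Let $D$ be the least integer that is at least $s+2\deg P$ and at least the degree required in Lemma 2. The choice of $L$ balances $s$ against $\deg P$, and
$$D=O\big(\gamma^{-3/2}\log(1/\gamma)+\gamma^{-1}\log\Lambda\big).$$

For a polynomial $p(a,x)$, let $\mathcal M(p)$ be the matrix $\big(E[a^{\mu+\nu}p(a,x)]\big)_{|\mu|,|\nu|\le D}$. Its entries are polynomial in $x$ and linear in $E$. Consider the following program:
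$$
\begin{aligned}
\text{find}\quad&\text{a pseudo-expectation $E$ of degree $4D$}\\
\text{s.t.}\quad&\mathcal M\big(-I(a,x)-\gamma\big)\in Q_{4rD}(K)&&\text{for each cell $K$ of }\mathit{Pre},\\
&\mathcal M\big(\tau-\chi(\varphi(x),\varphi(f_i(x)))\big)\in Q_{4rD}(G_i)&&\text{for each branch }i,\\
&\mathcal M\big(I(a,x)-\gamma\big)\in Q_{4rD}(K)&&\text{for each cell $K$ of }\mathit{Bad}.
\end{aligned}\tag{6}
$$
This is an SDP of size $k\,(m+n)^{O(rD)}$, with no bilinear terms.

> **Algorithm 1 (Moment).** Construct Prog. (6). Return "correct" if it is feasible, and "no $(r,\Lambda)$-certified margin $\gamma$" otherwise.

### 3.3 Soundness and Completeness

**Theorem 1 (Soundness).** *If Prog. (6) is feasible, then the program is correct.*

*Proof.* Let $E$ be feasible. If $\mathcal M(p)\in Q_{4rD}(K)$, then
$$E[q(a)^2p(a,x)]\ge0\quad\text{for all $x\in K$ and }\deg q\le D.\tag{7}$$
Suppose that $x_0,\dots,x_T$ is an execution from $\mathit{Pre}$ to $\mathit{Bad}$. Put $z_t=\varphi(x_t)$ and $u_t=\langle a,z_t\rangle$. By (7), $E[u_0]\le-\gamma$ and $E[u_T]\ge\gamma$, so $T\ge1$.

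For $y\in\mathbb B$, let $W=(2+\langle y,a\rangle)^{2s}$. Both $W$ and $WP(u_0)$ are squares of polynomials of degree at most $D$. Using (1) and (7) twice each,
$$
\begin{aligned}
E[W\chi(z_0,z_T)]&\ge\tfrac14E[WP(u_0)(\eta+u_T)]\ge\tfrac\eta4E[WP(u_0)]\\
&\ge\tfrac\eta{16}E[W(\eta-u_0)]\ge\tfrac{\eta^2}{16}E[W].
\end{aligned}
$$
Lemma 2 now gives $t$ and $y$ with
$$\Psi(\chi(z_t,z_{t+1}),y)\ge\kappa^{L+1}\tfrac{\eta^2}{16}\Psi(1,y)=2\tau\Psi(1,y).$$
But $(x_t,x_{t+1})$ is a transition, so (7) bounds the left side by $\tau\Psi(1,y)$. Since $W\succeq1$, we have $\Psi(1,y)>0$, a contradiction. ∎

**Theorem 2 (Completeness).** *If the template has an $(r,\Lambda)$-certified margin $\gamma$, then Prog. (6) is feasible.*

*Proof.* Let $E$ be evaluation at $a^*$. Then $\mathcal M(p)$ is $p(a^*,x)$ times a constant positive semidefinite matrix. It therefore suffices to certify the scalar polynomials $p(a^*,x)$. For $\mathit{Pre}$ and $\mathit{Bad}$ this is part of Def. 2.

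Fix a branch, and write $v=v_i$, $\sigma=\sigma_i$ and $\chi=P(u)P(-v)$. Since $\gamma\tau/2=(\Lambda+1)\varepsilon$, expanding gives the identity
$$
\begin{aligned}
\tfrac\gamma2(\tau-\chi)={}&\chi\,\big[\sigma\cdot(u-\gamma)-(v+\gamma)\big]+\varepsilon\,[\Lambda-\sigma]\\
&+\sigma P(-v)\,\big[\varepsilon-P(u)(u-\gamma)\big]\\
&+P(u)\,\big[\varepsilon-P(-v)(-v-\tfrac\gamma2)\big]\\
&+\varepsilon\sigma\,[1-P(-v)]+\varepsilon\,[1-P(u)].
\end{aligned}
$$
The factors outside the brackets are SOS. The first two brackets lie in $Q_r(G_i)$ by assumption.

Each remaining bracket is a univariate polynomial in $u$ or $v$ that is non-negative on $[-1,1]$, because $0\le P\le1$ there and $P\le\varepsilon$ on $[\gamma/2,1]$. Since $\|a^*\|\le1$, the polynomial $\|\varphi\|^2-u^2$ is SOS. Hence $1-u^2\in Q_r(G_i)$, and likewise $1-v^2\in Q_r(G_i)$. Applying (F2) to these brackets shows that the whole sum lies in $Q_{4rD}(G_i)$. ∎

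## 4 Synthesizing Invariants from Counterexamples

A *verifier* receives a semialgebraic set $S\subseteq X$. It accepts if $S$ is an invariant. Otherwise it returns a *counterexample*: a state of $\mathit{Pre}\setminus S$, a state of $\mathit{Bad}\cap S$, or a transition leaving $S$ [9]. An algorithm in this model knows $X$, $\varphi$ and $\gamma$, and sees the program only through the verifier.

### 4.1 Searching Within the Template

For a counterexample, let $V$ be the span of the vectors $\varphi(x)$ at its one or two states. Let $\Pi_V$ be the orthogonal projection onto $V$. The *children* of $a\in\mathbb B$ are the points $a\pm\frac\gamma3e$, projected onto $\mathbb B$, where $e$ ranges over an orthonormal basis of $V$. There are at most four.

**Lemma 3.** *If $a^*\in\mathbb B$ and $\|\Pi_V(a^*-a)\|\ge\gamma/2$, then some child $a'$ satisfies $\|a^*-a'\|^2\le\|a^*-a\|^2-\gamma^2/9$.*

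*Proof.* Some signed basis vector $e$ has $\langle a^*-a,e\rangle\ge\gamma/(2\sqrt2)\ge\gamma/3$. Expand $\|a^*-a-\frac\gamma3e\|^2$, and note that projecting onto $\mathbb B$ does not increase the distance to $a^*$. ∎

The next theorem needs only the robustness of [1], with a quantified radius.

**Theorem 3.** *Suppose that all parameters at distance less than $\gamma$ from some $a^*\in\mathbb B$ are valid. Then a valid parameter can be found with at most $4^{9/\gamma^2+1}$ verifier calls.*

*Proof.* Search breadth-first from $a=0$. Submit each parameter to the verifier and, if it is rejected, generate its children.

A counterexample to $a$ also refutes $a^*+\Pi_V(a-a^*)$, since the two parameters have the same projection onto $V$. Hence $\|\Pi_V(a^*-a)\|\ge\gamma$. By Lemma 3, some path in the search tree decreases the squared distance to $a^*$ by $\gamma^2/9$ at each rejection. That distance is at most $1$ initially, so the path ends at a valid parameter of depth at most $9/\gamma^2$. ∎

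### 4.2 Committee Algorithm

We now explore the same kind of tree, but make each counterexample advance many nodes.

Say that $a$ is *low* at $x$ if $I(a,x)\le\gamma/2$, and *high* at $x$ if $I(a,x)\ge-\gamma/2$. It may be both. Put $\eta=\gamma/4$ and $L=\lceil1/\gamma\rceil$, take $\kappa$ and $s$ from Lemma 2, and set
$$\delta=\tfrac1{16}(2/3)^s\kappa^{L+1}=2^{-O(\gamma^{-1}\log(1/\gamma))}.$$
Let $\mu$ be a finitely supported probability measure on $\mathbb B$. For $x,x'\in X$, say that:

- $x$ is a *source* if $\mu(\text{high at }x)<\delta$;
- $x$ is a *sink* if $\mu(\text{low at }x)<\delta$;
- $(x,x')$ is *cheap* if $\mu(\text{low at $x$ and high at }x')<\delta$.

Let $S_\mu$ be the set of states reachable from sources along cheap pairs. These notions do not involve the program. They depend only on which members of the support are low and high at each state. There are finitely many such patterns, and their realizability is decidable. So $S_\mu$ is a computable Boolean combination of polynomial inequalities.

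**Lemma 4.** *The set $S_\mu$ contains no sink.*

*Proof.* Suppose that cheap pairs lead from a source $x_0$ to a sink $x_T$. No state is both, so $T\ge1$. Apply Lemma 2 with $z_t=\varphi(x_t)$, with $P=P_{\eta,\delta}$, and with $E$ the expectation under $\mu$.

With probability at least $1-2\delta\ge\frac12$, we have $I(a,x_0)<0<I(a,x_T)$. Thus $E[\chi(z_0,z_T)]\ge\frac18$. Moreover, $\Psi(\omega,0)=2^sE[\omega]$, and $\Psi(\omega,y)\le3^sE[\omega]$ by Cauchy–Schwarz. Hence some $t$ satisfies
$$E[\chi(z_t,z_{t+1})]\ge\tfrac18(2/3)^s\kappa^{L+1}=2\delta.$$
But $\chi(z_t,z_{t+1})\le\delta$ unless $a$ is low at $x_t$ and high at $x_{t+1}$. That event has probability less than $\delta$, so the expectation is less than $2\delta$, a contradiction. ∎

> **Algorithm 2 (Committee).** Keep a list of nodes, initially the single node $a=0$ of depth $0$. A node of depth $d$ has weight $8^{-d}$. Repeat:
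>
> 1. Normalize the weights to a measure $\mu$ and submit $S_\mu$. If it is accepted, return it.
> 2. For an initial-state counterexample $x$, mark the nodes high at $x$. For a bad state $x$, mark those low at $x$. For a transition $(x,x')$, mark those low at $x$ and high at $x'$.
> 3. Replace each marked node by its children, discarding those of depth above $9/\gamma^2$.

**Theorem 4.** *If the template has margin $\gamma$, then Algorithm 2 returns a semialgebraic invariant after $2^{O(\gamma^{-1}\log(1/\gamma))}$ verifier calls.*

*Proof.* An initial state outside $S_\mu$ is not a source. A bad state in $S_\mu$ is not a sink, by Lemma 4. A transition leaving $S_\mu$ is not cheap. So every counterexample marks at least a fraction $\delta$ of the weight. The children of a node together carry at most half its weight. After $q$ counterexamples, the total weight is therefore at most $(1-\delta/2)^q$.

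For a marked node $a$, Def. 1 gives $|I(a^*,x)-I(a,x)|\ge\gamma/2$ at one of the states of the counterexample. Thus Lemma 3 applies. By induction, the list always contains a node $a$ of some depth $d$ with $\|a^*-a\|^2\le1-d\gamma^2/9$. This node has weight at least $8^{-9/\gamma^2}$. Hence $q\le38/(\delta\gamma^2)$. ∎

### 4.3 Dependence on the Number of Parameters

In [1], parameters range over $[-1,1]^m$. If $a^*$ in this box satisfies the conditions of Def. 1 with margin $\gamma_0$, then $a^*/\sqrt m\in\mathbb B$ satisfies them with margin $\gamma_0/\sqrt m$. This scaling also preserves Def. 2. Thms. 1–4 give the following.

**Corollary 1.** *Suppose that some $a^*\in[-1,1]^m$ has a constant margin $\gamma_0$.*

1. *A valid parameter can be found with $2^{O(m)}$ verifier calls, and an invariant with $2^{O(\sqrt m\log m)}$ calls.*
2. *If the margin is $(r,\Lambda)$-certified for constants $r$ and $\Lambda$, then correctness is proved by one SDP of size $k\,(m+n)^{O(m^{3/4}\log m)}$.*

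For example, the template $a_0+\sum_ia_ix_i^2$ on the unit ball needs only a constant rescaling and has $m=n+1$. A fine grid on either the states or the parameters has $2^{\Omega(n)}$ points, while the SDP has size $k\,2^{\tilde O(n^{3/4})}$.

## 5 Lower Bounds

The bounds on calls are for the worst-case program and verifier. They also hold for randomized algorithms that succeed with probability $\frac12$. The Exponential Time Hypothesis (ETH) implies that 3-SAT on $N$ variables cannot be solved in time $2^{o(N)}$ [19].

**Theorem 5.** *For templates with margin $\gamma$, finding a valid parameter:*

1. *takes $2^{\Omega(\gamma^{-2})}$ verifier calls, even if arbitrary sets may be submitted;*
2. *cannot be done in time $2^{o(\gamma^{-2})}$ times a polynomial in the input size, under ETH, even if the program is given and the margin is $(4,5)$-certified.*

*The instances have a constant margin in $[-1,1]^m$, and $m=\Theta(\gamma^{-2})$.*

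*Proof.* Let $m=n=N+1$ with $N\ge3$, let $X$ be the unit ball, and let $I(a,x)=\langle a,x\rangle$. Write $e_0,\dots,e_N$ for the standard basis. Put $\mathit{Bad}=\{e_0\}$, and for $1\le i\le N$ add the transition
$$\tfrac12(e_i-e_0)\ \to\ \tfrac12(e_i+e_0).$$
Every valid $a$ satisfies
$$|a_i|\ge a_0>0\qquad(1\le i\le N).\tag{8}$$
For $y\in\{\pm1\}^N$, the parameter $a^y=(\frac12,y)$ satisfies the conditions for these transitions and for $\mathit{Bad}$ with margin $\frac14$. In both parts we take $\gamma=1/(16\sqrt m)$.

(1) For $z\in\{\pm1\}^N$, let $x^z=(-\frac12,z/N)$. Choose $y$ uniformly at random and put
$$\mathit{Pre}=\{x^z\mid\langle z,y\rangle\le N/8\}.$$
Then $I(a^y,\cdot)\le-\frac18$ on $\mathit{Pre}$, so the template has margin $\gamma$. If $a$ satisfies (8) and $z_i=\operatorname{sign}a_i$, then $I(a,x^z)\ge a_0/2>0$. Thus validity requires $\langle z,y\rangle>N/8$.

Let the verifier return the first counterexample in a fixed order. Run a deterministic algorithm making $q$ calls against the reference program in which every $x^z$ is initial. The answers and the output determine at most $q+1$ vectors $z$, independently of $y$. If all of them satisfy $\langle z,y\rangle\le N/8$, then the real run is identical and its output is invalid.

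By Hoeffding's inequality, the success probability is at most $(q+1)e^{-N/128}$. Averaging extends this bound to randomized algorithms.

(2) Take a 3-CNF formula with three distinct variables in each clause. For a clause with literals $\ell_1,\ell_2,\ell_3\in\{\pm e_1,\dots,\pm e_N\}$, add the initial state
$$-\tfrac14\big(\ell_1+\ell_2+\ell_3+\tfrac52e_0\big).$$
If $y$ satisfies the formula, then $I(a^y,\cdot)\le-\frac1{16}$ on $\mathit{Pre}$.

Every cell is a point, which we describe by linear equations. A quadratic polynomial that is non-negative at such a point lies in $Q_4$ of the cell. So the margin is $(4,5)$-certified, with $\sigma_i=5$ if $y_i=1$ and $\sigma_i=0$ otherwise.

Conversely, suppose $a$ satisfies (8) and its signs falsify a clause. Then $I(a,\cdot)\ge a_0/8>0$ at the state of that clause. Hence the signs of every valid parameter satisfy the formula. Running the supposed algorithm with a time limit would therefore decide 3-SAT in time $2^{o(N)}$. ∎

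**Remark 1.** Prog. (6) can be feasible when no valid parameter exists. There are unsatisfiable 3-CNF formulas with a pseudo-expectation of degree $\Omega(N)$ that satisfies $y_i^2=1$ and every clause as polynomial identities [20]. Apply the construction in part (2), and substitute $a=a^y/\sqrt m$.

At the single point of each cell, the polynomial constrained in (6) depends on at most three of the $y_i$. It is non-negative at all their sign values, except possibly those falsifying the corresponding clause. It is therefore a square modulo the identities, and its matrix $\mathcal M$ is positive semidefinite at that point. Since $D=\tilde O(N^{3/4})=o(N)$, Prog. (6) is feasible for large $N$. Thus Thm. 1 cannot be proved by extracting a valid parameter from $E$.

**Theorem 6.** *For templates with margin $\gamma$, finding any invariant takes $2^{\Omega(1/\gamma)}$ verifier calls, even for programs with one variable.*

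*Proof.* Let $X=\{0,\dots,2^N\}$, $\mathit{Pre}=\{0\}$ and $\mathit{Bad}=\{2^N\}$. The transitions are $t\to t+1$ for all $t<2^N$ except one hidden value $j$.

Index the parameters by the dyadic subintervals of $\{0,\dots,2^N-1\}$. For $t\in X$, split both $[0,t)$ and $[t,2^N)$ into maximal dyadic intervals. There are at most $N+1$ in total. Let $\varphi(t)$ have entry $(N+1)^{-1/2}$ at the intervals of $[0,t)$, entry $-(N+1)^{-1/2}$ at those of $[t,2^N)$, and zero elsewhere. Extend $\varphi$ by polynomial interpolation.

Let $a^*$ have entry $(N+1)^{-1/2}$ at the $N+1$ dyadic intervals containing $j$, and zero elsewhere. Then $I(a^*,t)=-1/(N+1)$ for $t\le j$, and $I(a^*,t)=1/(N+1)$ for $t>j$. So the margin is $1/(N+1)$.

A set $S$ containing $0$ but not $2^N$ has a least $t$ with $t\in S$ and $t+1\notin S$. The verifier returns this transition whenever $t\ne j$. Each call, and the final output, thus tests one value of $j$. For uniformly random $j$, an algorithm making $q$ calls succeeds with probability at most $(q+1)2^{-N}$. ∎

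## 6 Related Work

**Constraint Solving.** The methods in [1, 2, 3] produce valid parameters, so Thm. 5(2) applies to the task they solve. The Cluster algorithm approximates the set of valid parameters from the inside, and it also describes that set, which we do not attempt. Our SDP relaxes the constraints from the outside. It combines the moment hierarchy [5] with matrix SOS constraints [6], and our contribution is its soundness below the order at which it becomes exact. Without a fixed template, even the existence of polyhedral invariants is undecidable for linear programs [23].

The table summarizes our bounds for margin $\gamma$.

| Output | Resource | Upper bound | Lower bound |
|---|---|---|---|
| Valid parameter | verifier calls | $2^{O(\gamma^{-2})}$ | $2^{\Omega(\gamma^{-2})}$ |
| Any invariant | verifier calls | $2^{O(\gamma^{-1}\log(1/\gamma))}$ | $2^{\Omega(\gamma^{-1})}$ |
| Correctness (certified margin, fixed $r,\Lambda$) | SDP size | $k(m+n)^{\tilde O(\gamma^{-3/2})}$ | none proved |

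**Robust Safety.** Tolerance to perturbations is known to yield decision procedures and certificates [21, 22]. Those results concern noise in the state space, and they do not give bounds polynomial in its dimension.

**Invariant Learning.** The counterexample model is the ICE framework of Garg et al. [9]. Feldman et al. [10] proved exponential query lower bounds for propositional invariants. Lemma 3 is Novikoff's perceptron argument [11], and the weighted splitting of nodes follows Cesa-Bianchi et al. [12]. The dyadic embedding of thresholds in Thm. 6 is standard; see [18] for optimal margins. A similar gap between the exponents $1/\gamma$ and $1/\gamma^2$ occurs in agnostic learning of half-spaces [16, 17]. There a small error is allowed, whereas an invariant must respect every transition.

**Reweighting.** Our use of high powers of linear forms is inspired by Barak, Kothari and Steurer [13]. Lemma 1 is a quantitative form of the monotonicity of the tensor power method [15]. Balancing progress on the two sides of an inner product is reminiscent of Lovett's bound for the log-rank problem [14]. We are not aware of an earlier form of the Crossing Lemma.

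## 7 Conclusions and Future Work

For one-inequality templates that are linear in their parameters and have a margin, finding valid parameters takes more verifier calls than finding an invariant. When the margin has a bounded SOS certificate, one SDP proves correctness at an order too low to decide whether valid parameters exist.

The constants in our bounds are large, and we have not implemented the algorithms. It remains open whether order $\tilde O(1/\gamma)$ suffices for the SDP, and whether the bound of Thm. 4 can be achieved in running time. It is also open whether the Crossing Lemma extends to conjunctions of inequalities.

## References

1. H. Wu, Q. Wang, B. Xue, N. Zhan, L. Zhi, Z.-H. Yang. Synthesizing invariants for polynomial programs by semidefinite programming. arXiv:2310.11133.
2. D. Kapur. Automatically generating loop invariants using quantifier elimination. *Deduction and Applications*, Dagstuhl, 2005.
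3. K. Chatterjee, H. Fu, A. K. Goharshady, E. K. Goharshady. Polynomial invariant generation for non-deterministic recursive programs. PLDI 2020.
4. A. Adjé, P.-L. Garoche, V. Magron. Property-based polynomial invariant generation using sums-of-squares optimization. SAS 2015.
5. J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.*, 2001.
6. C. W. Scherer, C. W. J. Hol. Matrix sum-of-squares relaxations for robust semi-definite programs. *Math. Program.*, 2006.
7. V. Powers, B. Reznick. Polynomials that are positive on an interval. *Trans. AMS*, 2000.
8. A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. STOC 2019.
9. P. Garg, C. Löding, P. Madhusudan, D. Neider. ICE: A robust framework for learning invariants. CAV 2014.
10. Y. Feldman, N. Immerman, M. Sagiv, S. Shoham. Complexity and information in invariant inference. POPL 2020.
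11. A. Novikoff. On convergence proofs on perceptrons. *Symp. Mathematical Theory of Automata*, 1962.
12. N. Cesa-Bianchi, Y. Freund, D. Helmbold, M. Warmuth. On-line prediction and conversion strategies. *Mach. Learn.*, 1996.
13. B. Barak, P. Kothari, D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. STOC 2017.
14. S. Lovett. Communication is bounded by root of rank. *J. ACM*, 2016.
15. E. Kofidis, P. Regalia. On the best rank-1 approximation of higher-order supersymmetric tensors. *SIAM J. Matrix Anal. Appl.*, 2002.
16. S. Shalev-Shwartz, O. Shamir, K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.*, 2011.
17. I. Diakonikolas, D. Kane, P. Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. NeurIPS 2019.
18. J. Forster, N. Schmitt, H. U. Simon, T. Suttorp. Estimating the optimal margins of embeddings in Euclidean half spaces. *Mach. Learn.*, 2003.
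19. R. Impagliazzo, R. Paturi. On the complexity of k-SAT. *J. Comput. Syst. Sci.*, 2001.
20. G. Schoenebeck. Linear level Lasserre lower bounds for certain k-CSPs. FOCS 2008. See also D. Grigoriev, *Theor. Comput. Sci.* 259, 2001.
21. M. Fränzle. Analysis of hybrid systems: An ounce of realism can save an infinity of states. CSL 1999.
22. S. Ratschan. Converse theorems for safety and barrier certificates. arXiv:1701.03948.
23. D. Monniaux. The existence of polyhedral invariants is undecidable for linear systems. arXiv:2609.31146.
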